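# Endogeneity Can Speed Up Modal Regression: Identification and Minimax Rates under a Latent-Index First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modal regression $Y=g(X)+\epsilon$ with endogenous $X$. Requiring $\epsilon$ to have zero mode given an instrument can fail to identify even a linear $g$, however strong the instrument is. We therefore consider a *latent-index first stage*: $X$ is an unknown smooth function of $\epsilon$ and of an unobserved shock $S$ with full support, the instrument acts only through $S$, and $\epsilon$ is strictly unimodal at zero given $S$. Under regularity conditions, including a known direction of endogeneity, $g$ is nonparametrically identified without completeness. For scalar $X$ a binary instrument suffices, and $g$ solves a differential equation with observable coefficients.

For scalar $X$ we also find the minimax rate. We assume densities with $m\ge3$ bounded derivatives, endogeneity bounded away from zero, a curvature condition on the error, and a design density and instrument strength that decay no faster than $\exp(-L|x|^\tau)$. With $q$ continuous exogenous covariates and $\tau<1$, the rate is $n^{-(m-1)/(2m+1+q)}$, uniformly on compact sets of $x$, and a functional central limit theorem holds. For $m=3$ and $q=0$, the whole curve is thus estimable at the rate $n^{-2/7}$ of *linear* modal regression. No finite smoothness of $g$ permits this under exogeneity. For $\tau>1$ the minimax error is $\exp\{-\Theta((\log n)^{1/\tau})\}$.

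**Keywords:** Endogeneity, Instrumental variable, Maximum principle, Minimax rate, Modal regression, Varying coefficient.

**JEL Classification:** C14, C26, C36.

## 1 Introduction

Modal regression describes how the most probable outcome moves with the covariates. Ullah, Wang and Yao (2022) develop it for the semiparametric partially linear varying coefficient (SPLVC) model with exogenous regressors. They report the rate $n^{-2/7}$ for constant coefficients and $n^{-1/4}$ for coefficient functions. Their main application is the return to schooling, where exogeneity is doubtful. They leave endogeneity open, and suggest that moment or instrumental variable methods will handle it directly.

This paper takes up that problem in the model

$$Y=g(X,U)+\epsilon,\tag{1.1}$$

where $X\in\mathbb R^d$ is endogenous, $U\in\mathbb R^q$ is exogenous ($q=0$ is allowed), and an instrument $W$ is observed. The SPLVC model is a special case. We argue conditionally on $U=u$ and drop $u$ from the notation.

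Most work on modal regression assumes exogeneity. This includes the linear models of Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014), the nonparametric models of Chen et al. (2016) and Yao and Xiang (2016), and the treatment effects of Chang (2020). The closest work on endogeneity uses control functions: Wang (working paper) for linear modal regression, and arXiv:2612.13858 for structural densities. For means and quantiles there is a mature instrumental variable theory (Newey and Powell, 2003; Chernozhukov and Hansen, 2005). With a continuous regressor it relies on completeness and leads to ill-posed problems (Hall and Horowitz, 2005; Chen and Reiss, 2011). We know of no corresponding identification or minimax theory for the mode.

Our first result is that the direct analogue, $Mode(\epsilon\mid W)=0$, is not enough. For any bounded regressor with nondegenerate variance given $W$, an open set of slopes can satisfy it. We therefore add a second equation,

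$$X=\pi(S,\epsilon),\qquad \epsilon\perp W\mid S,\qquad Mode(\epsilon\mid S)=0,\tag{1.2}$$

with $\pi$ unknown and $S\in\mathbb R^d$ unobserved. In a schooling model, $\epsilon$ is ability, $S$ is the cost of education, and $W$ shifts the distribution of that cost. In a market, $\epsilon$ and $S$ are demand and supply shocks. The scale and shape of $\epsilon$ may vary with $S$, so $\epsilon$ need not be independent of $W$.

We prove that (1.1)–(1.2) identify $g$ under conditions C1–C3 below. The argument rests on a feature of the mode that is usually a nuisance: it is not equivariant under nonlinear maps. Changing $g$ changes the density of the residual through a Jacobian, so the mode restriction involves second derivatives of $g$. Unimodality gives the resulting equation a maximum principle.

The same feature has an unexpected effect on estimation. An exogenous conditional mode at $x$ must be learned from a shrinking neighborhood of $x$. With one endogenous regressor, the differential equation ties $g(x)$ to a neighborhood of *fixed* size. Under the further conditions C4–C7, with tails heavier than exponential, the endogenous regressor then contributes nothing to the curse of dimensionality. Our rate is optimal, and it is unattainable under exogeneity. We also show that a tail condition of this kind is necessary.

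Several ingredients have precedents.

- Matzkin (2008, 2015) and Berry and Haile (2018) identify simultaneous equations from density derivatives, using continuous instruments independent of the errors.
- D'Haultfœuille and Février (2015) and Torgovitsky (2015) use discrete instruments, with full independence and a scalar first-stage error.
- Hausman, Newey and Taylor (1987) use one structural shock as an instrument for another equation.
- Integrating a kernel estimate along a curve is known to lower its variance (Hausman and Newey, 1995; Koltchinskii, Sakhanenko and Cai, 2007).
- Our proofs use the maximum principle of Omori (1967) and the idea of an exponential dichotomy (Coppel, 1978).

The modal differential equation and its consequences appear to be new.

Section 2 treats identification. Section 3 gives the estimator, its large sample properties and the lower bounds. Section 4 contains examples, and Section 5 concludes. All proofs are in the supplement.

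## 2 Modal Regression with Instruments

### 2.1 The Conditional Mode Restriction

In linear mean regression, a rank condition on the law of $(X,W)$ guarantees identification. No such condition works for the mode.

**Theorem 2.1.** *Let $(X,W)$ have any law such that $X\in\mathbb R^d$ is bounded and $\mathrm{Var}(X\mid W)\succeq c_0I$ for some $c_0>0$. For every $\beta\in\mathbb R^d$ and $\varepsilon>0$ there is an error $\epsilon$ such that, with $Y=X^\top\beta+\epsilon$:*

*i. $\epsilon$ is independent of $W$;*

*ii. the density of $\epsilon$ given $(X,W)$ is smooth, symmetric, and within a factor $1\pm\varepsilon$ of its marginal density;*

*iii. for every $b$ in an open ball around $\beta$, the density of $Y-X^\top b$ given $W$ has a unique global mode at zero, with negative second derivative there.*

In this construction the mean and median restrictions hold at $\beta$, and the instrument may be arbitrarily strong. The failure is specific to the mode.

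### 2.2 Identification

Let $f(e\mid t)$ be the density of $\epsilon$ given $S=t$, and put $\psi(e\mid t)=\partial_e\log f(e\mid t)$. Letter subscripts on functions denote partial derivatives, except that $f_S$ is the density of $S$.

**C1** The functions $g$ and $\pi$ are $C^2$, and $\pi(\cdot,e)$ is a diffeomorphism of $\mathbb R^d$ for every $e\in\mathbb R$. The derivatives $\pi_e$ and $\pi_{ee}$ are bounded. The first coordinate of $\pi_e$ is bounded below by a positive constant.

**C2** $\epsilon\perp W\mid S$, and $f_S$ is positive and continuous on $\mathbb R^d$. The law of $W$ given $S=t$ is weakly continuous in $t$, and is not constant on any connected set with more than one point.

**C3** The density $f$ is positive, jointly continuous, and $C^1$ in $e$, with $\inf_tf(0\mid t)>0$. For every compact $E\subset\mathbb R\setminus\{0\}$, we have $\sup_{e\in E,\,t}e\,\psi(e\mid t)<0$.

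C1 fixes the direction of endogeneity. It also makes $(S,\epsilon)\mapsto(X,Y)$ a diffeomorphism, so that $S=s(X,Y)$ for an unknown $C^2$ function $s$. C2 expresses exclusion and relevance. For $d=1$ and binary $W$, relevance asks only that $P(W=1\mid S=t)$ be nonconstant on every interval. C3 is strict unimodality at zero, uniformly in $t$. It allows skewness and requires no moments.

**Theorem 2.2.** *Two structures (1.1)–(1.2) that satisfy C1–C3 and generate the same law of $(Y,X,W)$ have the same function $g$.*

**Remark 1. (Relation to the usual restriction)** C2 and C3 imply $Mode(\epsilon\mid W)=0$. There is a converse in the spirit of Basu (1955). Suppose that $\epsilon\perp W\mid S$, that $f_e$ is bounded, and that each $f(\cdot\mid t)$ has a single stationary point. Then $Mode(\epsilon\mid W)=0$ gives $\mathbb E[f_e(0\mid S)\mid W]=0$. If the laws of $S$ given $W$ are boundedly complete, it follows that $Mode(\epsilon\mid S)=0$.

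### 2.3 The Modal Differential Equation

From now on $d=1$ and $W\in[0,1]$. Thus $W$ may be binary, or a bounded transformation of a richer instrument. Let $p_0(x,y)$ be the joint density of $(X,Y,U)$ at $(x,y,u)$, assumed positive, and put

$$\eta(x,y)=\mathbb E[W\mid X=x,Y=y,U=u],\qquad p_1=\eta p_0,\qquad N=p_0\,\partial_yp_1-p_1\,\partial_yp_0=p_0^2\eta_y .$$

Define

$$z(x,y)=\frac1{\pi_e(s(x,y),\,y-g(x))},\qquad \sigma=g'+z,\qquad \lambda=(\partial_x+\sigma\partial_y)\log p_0 .$$

Here $\sigma$ is the slope of the level curves of $s$. In a market it is the slope of supply, and $z$ is the gap between the slopes of supply and demand.

**Theorem 2.3.** *Suppose that C1–C3 hold and that $p_0,p_1$ are $C^1$. Wherever $N\ne0$,*

$$\sigma=\frac{p_1\,\partial_xp_0-p_0\,\partial_xp_1}{N},\qquad \lambda=\frac{\partial_xp_0\,\partial_yp_1-\partial_yp_0\,\partial_xp_1}{N}.\tag{2.1}$$

*At every $(x,y)$,*

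$$\lambda=z\,\psi\big(y-g(x)\mid s(x,y)\big)+\big(\partial_x+g'(x)\partial_y\big)\log z.\tag{2.2}$$

*In particular, $g$ and $\zeta(x)=\log z(x,g(x))$ solve*

$$g'(x)=\sigma(x,g(x))-e^{\zeta(x)},\qquad \zeta'(x)=\lambda(x,g(x)).\tag{2.3}$$

By (2.1), the system (2.3) involves only two observable functions and their first derivatives. No integral operator has to be inverted. Its linearization along the true solution has the matrix

$$M(x)=\begin{pmatrix}\sigma_y&-z\\ \lambda_y&0\end{pmatrix}\Bigg|_{(x,g(x))}.\tag{2.4}$$

Under the conditions below, the true solution is a saddle. Nearby solutions separate from it exponentially fast, to the left or to the right. This is why the estimator needs no initial or boundary values.

## 3 Estimation

### 3.1 The Estimator

We observe an i.i.d. sample $\{(Y_i,X_i,W_i,U_i)\}_{i=1}^n$. Fix an integer $m\ge3$ and constants $L\ge1$ and $\tau>0$, all treated as known.

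**C4** $|g(0)|,|g'|,|g''|\le L$ and $1/L\le\pi_e\le L$. The function $\sigma$ is $C^2$, with first and second partial derivatives bounded by $L$.

**C5** For a known continuous function $g_*$ and a known $\omega\in[1,\infty]$, we have $|g-g_*|\le\omega$ and
$$1/L\le-\psi(e\mid t)/e\le L\qquad\text{for all }t\text{ and all }0<|e|\le2\omega+1 .$$

**C6** As functions on $\mathbb R^2\times(u+[-1,1]^q)$, $p_0$ and $p_1$ are $C^m$, with all derivatives of order $0,\dots,m$ bounded by $L$.

**C7** $|N(x,g(x))|\ge L^{-1}\exp(-L|x|^\tau)$ for all $x$.

Let $\mathcal P$ be the class of structures satisfying C1–C7. C4 keeps the endogeneity away from zero. In C5, $\omega=\infty$ requires no prior location of $g$ but needs Gaussian-type error tails. A finite $\omega$ allows heavy tails, including Cauchy errors. C7 bounds the joint decay of the design density and the instrument strength. Polynomial decay satisfies it for every $\tau>0$ with a suitable $L$.

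Let $K$ be a $C^3$ kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m-1$. Put $h_*=n^{-1/(2m+1+q)}$, and choose

$$\frac{h_*}{\log n}\le h\le h_*,\qquad \nu=h^{1/10},\qquad T=\Big\{\frac{\log(1/\nu)}{2L}\Big\}^{1/\tau}.\tag{3.1}$$

**Algorithm 1** (Modal instrumental variable estimator)

1. For $j=0,1$, with $W_i^0=1$, compute
$$\hat p_j(x,y)=\frac1{nh^{2+q}}\sum_{i=1}^nW_i^j\,K\Big(\frac{x-X_i}h\Big)K\Big(\frac{y-Y_i}h\Big)\prod_{l=1}^qK\Big(\frac{u_l-U_{il}}h\Big).$$
2. Obtain $\hat N,\hat\sigma,\hat\lambda$ by substituting $\hat p_0,\hat p_1$ in $N$ and (2.1).
3. Consider the solutions on $[-T,T]$ of $\hat g'=\hat\sigma(x,\hat g)-e^{\hat\zeta}$, $\hat\zeta'=\hat\lambda(x,\hat g)$. Call one *admissible* if, throughout $[-T,T]$,
$$|\hat N(x,\hat g)|\ge\nu,\qquad|\hat\zeta|\le\log(2L),\qquad|\hat g|\le T^2,\qquad|\hat g-g_*|\le\omega+1 .$$
4. Return any admissible solution, or $\hat g=0$ if there is none.

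The search is over the two numbers $(\hat g(0),\hat\zeta(0))$. Our bounds hold for all admissible solutions simultaneously, so any measurable choice will do.

### 3.2 Asymptotic Properties

Put $\delta_n=h^{m-1}+(nh^{3+q})^{-1/2}$ and fix $x_0>0$.

**Theorem 3.1.** *Under C1–C7 and (3.1), the following statements hold uniformly over $\mathcal P$.*

*i. An admissible solution exists with probability tending to one.*

*ii. If $\tau<1$, then $\sup_{|x|\le x_0}|\hat g(x)-g(x)|=O_p(\delta_n)$. For $h=h_*$ this is $O_p\big(n^{-(m-1)/(2m+1+q)}\big)$.*

*iii. If $\tau\ge1$, there is $c>0$ such that $\sup_{|x|\le x_0}|\hat g(x)-g(x)|\le\exp\{-c(\log n)^{1/\tau}\}$ with probability tending to one.*

The bound in (ii) is uniform in $x$, yet it has no logarithmic factor. The next theorem explains why: the error has a tight limit as a process. Let $V(x)$ be the variance of $W$ given $(X,Y,U)=(x,g(x),u)$, and put

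$$v(x)=\Big(\int K^2\Big)^q\int\Big\{\int K(a)K'\big(e+g'(x)a\big)\,da\Big\}^2de .$$

Let $B_1,B_2$ be independent two-sided Brownian motions. Define $\Xi=(\Xi_1,\Xi_2)$ by $\Xi(0)=0$ and

$$d\Xi_1=\frac z{\eta_y}\sqrt{\frac{vV}{p_0}}\,dB_1,\qquad d\Xi_2=\frac{\partial_yp_0}{p_0}\,d\Xi_1+z\sqrt{\frac v{p_0}}\,dB_2,\tag{3.2}$$

with all functions evaluated at $(x,g(x))$.

**Theorem 3.2.** *Fix a structure in $\mathcal P$ with $\tau<1$ for which $\mathrm{Var}(W\mid X,Y,U)$ is continuous, as it is for binary $W$. If (3.1) holds and $h/h_*\to0$, then*

$$\sqrt{nh^{3+q}}\,\big(\hat g-g,\ \hat\zeta-\zeta\big)\xrightarrow{d}\mathbb G\qquad\text{in }C([-x_0,x_0];\mathbb R^2).$$

*The limit is a centered Gaussian process. It is the unique solution on $\mathbb R$ of $d\mathbb G=M\mathbb G\,dx+d\Xi$ that grows more slowly than every exponential.*

**Remark 2. (Endogeneity as a bandwidth)** Suppose that $g=0$ and $X=S+\epsilon$, with $\epsilon$ standard normal and independent of $S$. Then $\sigma=z=1$ and $\lambda=-y$, and

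$$\mathbb G_1(x)=\frac12\int e^{-|x-t|}\big\{d\Xi_2(t)+\mathrm{sign}(x-t)\,d\Xi_1(t)\big\}.$$

The noise is averaged over a window in $x$ that does not shrink, and this averaging causes no bias.

### 3.3 Lower Bounds

**Theorem 3.3.** *Let $g_*=0$ and let $L$ be large enough, depending on $m,q,\tau$, and on $r$ in (iii). There are $c,C>0$ such that, for all large $n$ and every estimator $\tilde g$:*

*i. $\displaystyle\sup_{\mathcal P}P\big(|\tilde g(0)-g(0)|\ge c\,n^{-(m-1)/(2m+1+q)}\big)\ge1/4$.*

*ii. If $\tau\ge1$, then $\displaystyle\sup_{\mathcal P}P\big(|\tilde g(0)-g(0)|\ge\exp\{-C(\log n)^{1/\tau}\}\big)\ge1/4$.*

*iii. Fix an integer $r\ge m-1$. Consider the exogenous models $g(x)=Mode(Y\mid X=x,U=u)$ in which $(X,U)$ has a known density, $p_0$ satisfies C6, the conditional log-density of $Y$ has second derivative in $[-2,-1/2]$, and $g$ and its first $r$ derivatives are bounded by $L$. For a suitable smooth design density, positive on $\mathbb R\times(u+[-1,1]^q)$, the supremum over these models satisfies*
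$$\sup P\big(|\tilde g(0)-g(0)|\ge c\,n^{-(m-1)/\{2m+1+q+(m-1)/r\}}\big)\ge1/4 .$$

Parts (i) and (iii) use the classical two-point argument for modes (see Romano, 1988). Together, Theorems 3.1 and 3.3 give the following picture.

| Tails in C7 | Minimax error on $[-x_0,x_0]$ |
|---|---|
| $\tau<1$ | $n^{-(m-1)/(2m+1+q)}$ |
| $\tau=1$ | polynomial in $n$; exponent not determined here |
| $\tau>1$ | $\exp\{-\Theta((\log n)^{1/\tau})\}$ |

By (iii), the first row is faster than the exogenous rate for every finite $r$. For $m=3$, $q=0$ and $r=2$, the comparison is $n^{-2/7}$ against $n^{-1/4}$. The two models are not nested, since C4 excludes $\pi_e=0$.

**Remark 3. (Support)** Full support of $S$ matters. If $S$ is bounded, the construction for (ii) yields two different functions $g$ with the same law of the data.

## 4 Examples

**Example 1: A Gaussian triangular model.** Let $X=W^*+\rho\epsilon+\xi$, where $\rho>0$ and $\epsilon,\xi$ are standard normal, with $\epsilon,\xi,W^*$ independent. Let $g$ have bounded derivatives of orders $1,\dots,m$. This is (1.2) with $S=W^*+\xi$, and C5 holds with $\omega=\infty$.

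If $W=W^*$ is binary, C7 holds with $\tau=2$. The error then falls faster than every power of $1/\log n$.

Now let $W^*$ be Student distributed, and take $W=F(W^*)$ with $F$ the Cauchy distribution function. Given $S=t$, the density of $W^*$ is bounded below on $[t-1,t+1]$, uniformly in $t$. Hence

$$\frac d{dt}\mathbb E[W\mid S=t]=\mathrm{Cov}(W,W^*\mid S=t)\ge c(1+|t|)^{-2}.$$

Since $f_S$ also has polynomial tails, C7 holds with $\tau<1$. For $m=3$ the rate is $n^{-2/7}$. Under a mean restriction alone, this Gaussian first stage gives a severely ill-posed problem.

**Example 2: Supply and demand.** Let $X$ be price, $Y$ quantity, $g$ the modal demand curve, and $s(X,Y)=S$ an unknown nonseparable supply relation. Let $W$ indicate one of two regimes, in which $S$ is centered normal with different variances, as in Rigobon (2003). The relevance part of C2 holds, so Theorem 2.2 applies when its other conditions are met. C7 fails here, because $P(W=1\mid S=t)$ has a stationary point.

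**Example 3: The SPLVC model.** Let $m=3$. Suppose that the remaining covariates take finitely many values, and that C1–C7 hold with $\tau<1$ in each of their cells.

First consider the wage equation $Y=\alpha_1(U)+\alpha_2(U)X+Z^\top\beta+\epsilon$, with continuous endogenous $X$ and continuous exogenous $U$. In any cell, $\hat g(1)-\hat g(0)$ estimates $\alpha_2(u)$ at the rate $n^{-1/4}$. This is the rate that Ullah, Wang and Yao (2022) give under exogeneity.

Next let the index itself be endogenous, so that $Y=Z_1^\top\alpha(X)+Z_2^\top\beta+\epsilon$, and let $(Z_1,Z_2)$ have a nonsingular second moment matrix. Then $(\alpha(x),\beta)$ is a fixed linear function of the cell curves at $x$. Both $\beta$ and the functions $\alpha(\cdot)$ are therefore estimable at the rate $n^{-2/7}$, uniformly on compact sets.

## 5 Concluding Remarks

Endogeneity affects the mode differently from the mean. The usual conditional restriction can leave a linear model unidentified. With a latent-index first stage, the mode restriction becomes a differential equation that identifies a nonparametric model. For one endogenous regressor and sufficiently heavy design tails, it also removes that regressor from the rate of convergence.

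Several questions remain open. We have no rates for several endogenous regressors, or for endogeneity tending to zero. The exponent at $\tau=1$ is undetermined. The estimator uses the class constants, and we have not studied data-driven tuning or finite sample performance.

## References

Basu, D. (1955). On Statistics Independent of a Complete Sufficient Statistic. *Sankhyā*, 15.

Berry, S. and Haile, P. (2018). Identification of Nonparametric Simultaneous Equations Models with a Residual Index Structure. *Econometrica*, 86.

Chang, N.-C. (2020). The Mode Treatment Effect. arXiv:2007.11606.

Chen, X. and Reiss, M. (2011). On Rate Optimality for Ill-Posed Inverse Problems in Econometrics. *Econometric Theory*, 27.

Chen, Y.-C., Genovese, C., Tibshirani, R. and Wasserman, L. (2016). Nonparametric Modal Regression. *The Annals of Statistics*, 44.

Chernozhukov, V. and Hansen, C. (2005). An IV Model of Quantile Treatment Effects. *Econometrica*, 73.

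Coppel, W. A. (1978). *Dichotomies in Stability Theory*. Springer.

D'Haultfœuille, X. and Février, P. (2015). Identification of Nonseparable Triangular Models with Discrete Instruments. *Econometrica*, 83.

Hall, P. and Horowitz, J. (2005). Nonparametric Methods for Inference in the Presence of Instrumental Variables. *The Annals of Statistics*, 33.

Hausman, J. and Newey, W. (1995). Nonparametric Estimation of Exact Consumers Surplus and Deadweight Loss. *Econometrica*, 63.

Hausman, J., Newey, W. and Taylor, W. (1987). Efficient Estimation and Identification of Simultaneous Equation Models with Covariance Restrictions. *Econometrica*, 55.

Kemp, G. and Santos Silva, J. (2012). Regression towards the Mode. *Journal of Econometrics*, 170.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral Curves of Noisy Vector Fields and Statistical Problems in Diffusion Tensor Imaging. *The Annals of Statistics*, 35.

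Lee, M. (1989). Mode Regression. *Journal of Econometrics*, 42.

Matzkin, R. (2008). Identification in Nonparametric Simultaneous Equations Models. *Econometrica*, 76.

Matzkin, R. (2015). Estimation of Nonparametric Models with Simultaneity. *Econometrica*, 83.

Newey, W. and Powell, J. (2003). Instrumental Variable Estimation of Nonparametric Models. *Econometrica*, 71.

Omori, H. (1967). Isometric Immersions of Riemannian Manifolds. *Journal of the Mathematical Society of Japan*, 19.

Rigobon, R. (2003). Identification through Heteroskedasticity. *Review of Economics and Statistics*, 85.

Romano, J. (1988). On Weak Convergence and Optimality of Kernel Density Estimates of the Mode. *The Annals of Statistics*, 16.

*Structural Density Estimation under Endogeneity* (2026). arXiv:2612.13858.

Torgovitsky, A. (2015). Identification of Nonseparable Models Using Instruments with Small Support. *Econometrica*, 83.

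Ullah, A., Wang, T. and Yao, W. (2022). Semiparametric Partially Linear Varying Coefficient Modal Regression. Version of June 15, 2022.

Wang, T. Endogeneity in Modal Regression. Working paper.

Yao, W. and Li, L. (2014). A New Regression Model: Modal Linear Regression. *Scandinavian Journal of Statistics*, 41.

Yao, W. and Xiang, S. (2016). Nonparametric and Varying Coefficient Modal Regression. arXiv:1602.06609.

---

# Supplement

The constants $c,C$ may change from line to line. In S2 and S3 they do not depend on $n$ or on the member of $\mathcal P$.

## S1 Proofs of the Identification Theorems

### S1-1: Proof of Theorem 2.1

Choose a smooth, positive, even density $f_0$ with finite variance and bounded derivative. Let it decrease strictly on $[0,\infty)$, with $f_0'(e)=-c_1e$ on $[-1,1]$. Choose a smooth even function $\vartheta$, supported on $[-1,1]$, with $\int\vartheta=0$ and $\vartheta(e)=e^2/2$ on $[-1/2,1/2]$.

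Write $\mu=\mathbb E[X\mid W]$ and $\Sigma=\mathrm{Var}(X\mid W)$. The variable $H=c_1\mu^\top\Sigma^{-1}(X-\mu)$ is bounded, and

$$\mathbb E[H\mid W]=0,\qquad\mathbb E[HX\mid W]=c_1\mu .$$

Given $(X,W)$, let $\epsilon$ have the density $f_0(e)+a^2\vartheta(e/a)H$. For small $a\in(0,1)$ this is a density, and (i) and (ii) hold.

Put $D=X^\top(b-\beta)$. The density of $Y-X^\top b=\epsilon-D$ given $W$ is

$$F_b(e)=\mathbb E\big[f_0(e+D)+a^2\vartheta((e+D)/a)H\mid W\big].$$

For $b$ near $\beta$ we have $|D|\le a/4$. Then, for $|e|\le a/4$,

$$F_b'(e)=\mathbb E[(e+D)(H-c_1)\mid W]=-c_1e .$$

As $b\to\beta$, $F_b\to f_0$ uniformly in $e$ and $W$. So for $b$ near $\beta$ every global maximizer of $F_b$ lies in $[-a/4,a/4]$. This proves (iii). □

### S1-2: Proof of Theorem 2.2

Mark the second structure with tildes, and put $\Delta=\tilde g-g$.

*Step 1: the level curves of $s$ are identified.* By C2, the law of $W$ given $(X,Y)=(x,y)$ is the law of $W$ given $S=s(x,y)$. This version is continuous and $(X,Y)$ has full support. Hence the two structures give the same conditional law at every $(x,y)$.

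Take a connected subset of a level set of this conditional law. Its image under $s$ is connected, so by C2 it is a single point. Conversely, each curve $\{s=t\}$ is connected and lies in one level set. These curves are therefore exactly the connected components of the level sets. The same holds for $\tilde s$, so $\tilde s=\iota\circ s$ for a homeomorphism $\iota$.

*Step 2: change of variables.* We have $\tilde\epsilon=R_S(\epsilon)$, where $R_t(e)=e-\Delta(\pi(t,e))$. Differentiate the first coordinate of the identity $\pi(t,e)=\tilde\pi(\iota(t),R_t(e))$ in $e$. By C1, this gives $c\le R_t'\le C$. It follows that

$$f(e\mid t)=\tilde f\big(R_t(e)\mid\iota(t)\big)R_t'(e)$$

almost everywhere, and then everywhere by continuity.

For any $x$, put $e=\Delta(x)$ and choose $t$ with $\pi(t,e)=x$. Then $R_t(e)=0$. Since $\tilde\psi(0\mid\cdot)=0$, we obtain

$$f(\Delta(x)\mid t)\ge c,\qquad \psi(\Delta(x)\mid t)=\frac{R_t''}{R_t'}=-\frac{\pi_e^\top\nabla^2\Delta(x)\,\pi_e+\nabla\Delta(x)^\top\pi_{ee}}{R_t'}.\tag{S.1}$$

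Unimodality gives $f(e\mid t)\le1/|e|$. Hence $\Delta$ is bounded.

*Step 3: maximum principle.* Suppose that $\sup\Delta>0$. Let $x_\varepsilon$ maximize $\Delta(x)-\varepsilon|x|^2$. As $\varepsilon\to0$,

$$\Delta(x_\varepsilon)\to\sup\Delta,\qquad|\nabla\Delta(x_\varepsilon)|=2\varepsilon|x_\varepsilon|\le C\sqrt\varepsilon,\qquad\nabla^2\Delta(x_\varepsilon)\preceq2\varepsilon I .$$

By (S.1), $\psi(\Delta(x_\varepsilon)\mid t_\varepsilon)\ge-C\sqrt\varepsilon$ for the corresponding $t_\varepsilon$. This contradicts C3. Thus $\tilde g\le g$, and exchanging the structures gives equality. □

### S1-3: Proof of Theorem 2.3

The curve $\{s=t\}$ is $e\mapsto(\pi(t,e),\,g(\pi(t,e))+e)$. Its slope is $g'+1/\pi_e=\sigma$. So $s_x+\sigma s_y=0$, and $s_y\neq0$ because $\nabla s\ne0$.

Write $\mathcal D=\partial_x+\sigma\partial_y$ for differentiation along these curves. Since $\eta$ is a function of $s$, we have $\mathcal D\eta=0$. Therefore

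$$\partial_xp_j+\sigma\,\partial_yp_j=\lambda p_j,\qquad j=0,1.\tag{S.2}$$

Solving for $\sigma$ and $\lambda$ gives (2.1).

The map $(x,y)\mapsto(y-g(x),s(x,y))$ has absolute Jacobian $|s_y|z$. Up to the density of $U$ at $u$,

$$p_0=f(y-g(x)\mid s)\,f_S(s)\,|s_y|\,z .$$

Apply $\mathcal D$ to the logarithm of each factor.

- The first factor gives $z\psi$, because $\mathcal D(y-g(x))=z$ and $\mathcal Ds=0$.
- The second gives zero.
- The third gives $-\sigma_y$, by differentiating $s_x+\sigma s_y=0$ in $y$.
- The fourth gives $(\partial_x+g'\partial_y)\log z+z_y$.

Since $z_y=\sigma_y$, the sum is (2.2). Setting $y=g(x)$ and using $\psi(0\mid\cdot)=0$ gives (2.3). □

## S2 Stability Lemmas

Call a measurable $2\times2$ matrix function $A$ a *saddle* with constant $\Lambda\ge1$ if $|A|\le\Lambda$ and the following holds. There is a matrix function $P$ with $|P|,|P^{-1}|\le\Lambda$ such that $\chi'=A\chi$ is equivalent, for $\xi=P\chi$, to a system

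$$\xi_1'=a_1\xi_2,\qquad\xi_2'=a_2\xi_1+a_3\xi_2,\qquad a_1,a_2\in[1/\Lambda,\Lambda],\quad|a_3|\le\Lambda .\tag{S.3}$$

For continuous $\Theta$, the equation $d\chi=A\chi\,dx+d\Theta$ is understood in integrated form. Put $\|\Theta\|_*=\sup_xe^{-\gamma|x|}|\Theta(x)|$.

**Lemma S1.** *Let $A$ be a saddle. For every $\gamma>0$ that is small enough in terms of $\Lambda$, there is $C=C(\Lambda,\gamma)$ with the following properties.*

*(a) If $d\chi=A\chi\,dx+d\Theta$ on $[-T,T]$, then*

$$|\chi(x)|\le C\sup_{|t|\le T}e^{-\gamma|t-x|}|\Theta(t)-\Theta(x)|+Ce^{-2\gamma(T-|x|)}\sup_{[-T,T]}|\chi| .$$

*(b) Let $A$ be defined on $\mathbb R$, and let $\Theta$ be Lipschitz with compactly supported derivative. The equation has a unique bounded solution $\mathcal S\Theta$ on $\mathbb R$, and*

$$\sup|\mathcal S\Theta|\le C\sup|\Theta'|,\qquad\|\mathcal S\Theta\|_*\le C\|\Theta\|_* .$$

*Proof.* The off-diagonal coefficients in (S.3) are positive, so the closed positive quadrant is forward invariant. In that quadrant,

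$$(2\Lambda^2\xi_1+\xi_2)'\ge\xi_1/\Lambda+\Lambda\xi_2\ge\frac{2\Lambda^2\xi_1+\xi_2}{2\Lambda^3}.$$

So a solution with $\xi_1\xi_2\ge0$ at $x$ grows exponentially to the right of $x$. The reflection $\xi(x)\mapsto(\xi_1(-x),-\xi_2(-x))$ preserves the form of (S.3). Hence a solution with $\xi_1\xi_2\le0$ at $x$ grows exponentially to the left.

Put $\ell=(\log2)/\gamma$. For small $\gamma$, every homogeneous solution therefore satisfies $|\chi(x)|\le\frac14\max_\pm|\chi(x\pm\ell)|$.

(a) Compare $\chi$ with the homogeneous solution that has the same value at $x$. If $[x-\ell,x+\ell]\subset[-T,T]$, Gronwall's inequality gives

$$|\chi(x)|\le\tfrac14\max_\pm|\chi(x\pm\ell)|+C\sup_{|t-x|\le\ell}|\Theta(t)-\Theta(x)| .$$

Iterate this $k=\lfloor(T-|x|)/\ell\rfloor$ times. At step $i=0,\dots,k-1$, the oscillation of $\Theta$ has weight $4^{-i}$ and is at most $2^{i+2}$ times the first supremum in (a). The final term has weight $4^{-k}\le4e^{-2\gamma(T-|x|)}$. Summing proves (a).

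(b) Consider the unit vectors $\xi(0)$ whose solutions lie in the positive quadrant on $[-R,\infty)$. They form nonempty compact sets that decrease in $R$. So some nonzero solution stays in that quadrant on all of $\mathbb R$. The corresponding solution $\chi^+$ is bounded on the left half-line and unbounded on the right. Reflection gives a nonzero solution $\chi^-$ that is bounded on the right. The two are linearly independent.

Take the inhomogeneous solution that vanishes far to the left. Far to the right it equals $c_+\chi^++c_-\chi^-$. Subtracting $c_+\chi^+$ makes it bounded. Uniqueness and both inequalities follow from (a) as $T\to\infty$, using $|t|\le|x|+|t-x|$ for the weighted one. □

**Lemma S2.** *Assume C1–C6.*

*(a) The matrix $M$ in (2.4) is a saddle on $\mathbb R$, with a constant depending only on $L$.*

*(b) Let $(\tilde g,\tilde\zeta)$ be $C^1$ on $[-T,T]$, with $|\tilde\zeta|\le\log(2L)$ and $|\tilde g-g|\le2\omega+1$. Suppose that it satisfies the two equations (2.3) with additive errors $b_1,b_2$ bounded by $b$. Then $\chi=(\tilde g-g,\tilde\zeta-\zeta)$ obeys, for small $\gamma$,*

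$$|\chi(x)|\le Cb+Ce^{-2\gamma(T-|x|)}\sup_{[-T,T]}|\chi| .$$

*Proof.* (a) Put $\varrho(x)=(z_y/z)(x,g(x))$. By C4, $\varrho$ and $\varrho'$ are bounded. Differentiating (2.2) in $y$ at $y=g(x)$ gives

$$\lambda_y=-a_2+\varrho',\qquad a_2=\lim_{y\to g(x)}\frac{-z\psi}{y-g(x)}\in[L^{-2},L^2],$$

where the range comes from C4 and C5. In particular, $M$ is bounded. The substitution $\xi=(\chi_1,\varrho\chi_1-\chi_2)$ turns $\chi'=M\chi$ into $\xi_1'=z\xi_2$ and $\xi_2'=a_2\xi_1+z_y\xi_2$.

(b) Evaluate $z$ and $\psi$ at $(x,\tilde g(x))$, and put $\xi_1=\tilde g-g$ and $\xi_2=\log z-\tilde\zeta$. Since $\log z$ is Lipschitz in $y$, the norms $|\xi|$ and $|\chi|$ are comparable. The first equation gives

$$\xi_1'=z-e^{\tilde\zeta}+b_1=a_1\xi_2+b_1,$$

where $a_1\in[1/(2L),2L]$ is the logarithmic mean of $z$ and $e^{\tilde\zeta}$. The second equation and (2.2) give

$$\xi_2'=(\partial_x+\tilde g'\partial_y)\log z-\lambda-b_2=\frac{z_y}z\,\xi_1'-z\psi-b_2 .$$

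By C5, $-z\psi=a_2\xi_1$ with $a_2\in[L^{-2},L^2]$. So $\xi$ solves a system of the form (S.3), with $a_3=a_1z_y/z$ and forcing bounded by $Cb$. Apply Lemma S1(a). □

Part (b) does not assume that $\chi$ is small. From now on we fix a $\gamma$ for which both lemmas apply, and $\mathcal S$ refers to $A=M$.

## S3 Proofs of the Estimation Theorems

### S3-1: Proof of Theorem 3.1

*Step 1: uniform bounds.* Let $J\in\mathbb R^6$ collect $p_0,p_1$ and their first derivatives in $x$ and $y$, and let $\hat J$ be its estimate. Put $e_n=\delta_n\sqrt{\log n/h}$. By (3.1) and $m\ge3$,

$$e_n\le h^{3/2}(\log n)^C,\qquad e_n^2\le\delta_n\,h(\log n)^C .$$

A derivative of $\hat p_j$ of order $l\le2$ has bias $O(h^{m-l})$. Its summands are bounded by $Ch^{-2-q-l}$ and have variance at most $Ch^{-2-q-2l}$. Apply Bernstein's inequality on a grid of polynomial size, and use the Lipschitz continuity of the kernel derivatives. We obtain an event $\mathcal A_n$, with probability tending to one uniformly over $\mathcal P$, on which

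$$|\hat J-J|\le Ce_n,\qquad|\partial_y(\hat J-J)|\le Ce_n/h\qquad\text{on }[-T,T]\times[-T^2,T^2].$$

Steps 1–4 take place on $\mathcal A_n$, for large $n$.

By (2.1), $\Phi=(\sigma,\lambda)$ equals $\mathcal R(J)$, where $\mathcal R$ is a pair of quadratic forms divided by $N$. On bounded sets, its $l$th derivative is $O(|N|^{-l-1})$. Hence, at every point of the box where $|\hat N|\ge\nu$,

$$|\hat\Phi-\Phi|\le C\nu^{-2}e_n\le h,\qquad|\partial_y(\hat\Phi-\Phi)|\le C\big(\nu^{-2}e_n/h+\nu^{-3}e_n\big)\le h^{1/4},\tag{S.4}$$

$$|\partial_y^2\Phi|\le C\nu^{-3},\qquad|\hat\Phi-\Phi-\mathcal R'(J)(\hat J-J)|\le C\nu^{-3}e_n^2\le h^{1/4}\delta_n .\tag{S.5}$$

By C7 and (3.1), $|N(x,g(x))|\ge\nu^{1/2}/L$ for $|x|\le T$. Also, $N$ is Lipschitz and $|g|\le L(1+T)$ there. So the tube $\{|x|\le T,\ |y-g(x)|\le h^{3/4}\}$ lies in the box, and $|\hat N|\ge\nu$ on it.

For $\chi=(\hat g-g,\hat\zeta-\zeta)$, write the estimated system as

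$$\chi'=M\chi+\mathcal E(x)+Q(x,\chi),\qquad\mathcal E(x)=(\hat\Phi-\Phi)(x,g(x)).\tag{S.6}$$

Here $|\mathcal E|\le h$ and $Q(x,0)=0$. By (S.4) and (S.5), $Q(x,\cdot)$ has Lipschitz constant $Ch^{1/4}$ on $\{|\chi|\le h^{3/4}\}$.

*Step 2: existence.* Consider the map

$$\chi\mapsto\mathcal S\int_0^{\cdot}1_{[-T,T]}(t)\{\mathcal E(t)+Q(t,\chi(t))\}\,dt .$$

By Lemma S1(b), it is a contraction of the ball of radius $h^{3/4}$ in $C([-T,T];\mathbb R^2)$. Its fixed point solves (S.6) and is admissible. This proves (i).

*Step 3: a first bound.* By (S.4), every admissible solution satisfies (2.3) with errors at most $h$. Lemma S2(b) gives

$$|\chi(x)|\le Ch+CT^2e^{-2\gamma(T-|x|)}.$$

Since $T\asymp(\log n)^{1/\tau}$, this proves (iii).

Assume now that $\tau<1$. Then $e^{-cT}$ is smaller than every power of $1/n$. Hence $|\chi|\le Ch$ on $I=[-T/2,T/2]$.

*Step 4: linear representation.* Put $\Xi_n(x)=\int_0^x1_I\,\mathcal E$. On $I$, the difference $\chi-\mathcal S\Xi_n$ is bounded by $Ch$. It solves the linear equation with $\Theta=\int_0^\cdot Q$, and $\|\Theta\|_*\le Ch^{1/4}\|\chi\|_*$, where these norms are taken over $I$. Lemma S1(a) gives

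$$\|\chi-\mathcal S\Xi_n\|_*\le Ch^{1/4}\|\chi\|_*+Ce^{-\gamma T/2}.\tag{S.7}$$

Together with Lemma S1(b), this yields $\|\chi\|_*\le C\|\Xi_n\|_*+Ce^{-\gamma T/2}$.

*Step 5: the integrated noise.* For all real $x$, put

$$\Xi_n^0(x)=\int_0^x\mathcal R'(J)(\hat J-\mathbb E\hat J)\big|_{(t,g(t))}\,dt .$$

Along the curve, $|\mathcal R'(J)|\le Ce^{2L|t|^\tau}$ by C7. Since $\tau<1$, the bias bound and (S.5) give, on $\mathcal A_n$ and over $I$,

$$\|\Xi_n-\Xi_n^0\|_*\le C\big(h^{m-1}+h^{1/4}\delta_n\big).\tag{S.8}$$

Let $k$ be an integer and $k\le x<x'\le k+1$. Put $l=x'-x$ and $\Omega_k=e^{2L(|k|+1)^\tau}$. The increment $\Xi_n^0(x')-\Xi_n^0(x)$ is a centered average of $n$ i.i.d. vectors $G_i$ with

$$|G_i|\le C\Omega_kh^{-3-q}\min(h,l).$$

Moreover, $G_i$ vanishes unless

$$X_i\in[x-h,x'+h],\qquad|Y_i-g(X_i)|\le(1+L)h,\qquad|U_i-u|_\infty\le h .$$

This event has probability at most $C(l+h)h^{1+q}$. Therefore

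$$\mathbb E|G_i|^2\le C\Omega_k^2\,l\,h^{-3-q},\qquad\mathbb E|G_i|^4\le C\Omega_k^4\,l^2h^{-8-3q}.$$

Put $r_n=\sqrt{nh^{3+q}}$. Since $nh^{2+q}\to\infty$,

$$\mathbb E\big|r_n\{\Xi_n^0(x')-\Xi_n^0(x)\}\big|^4\le C\Omega_k^4|x'-x|^2 .\tag{S.9}$$

By Kolmogorov's chaining inequality, the oscillation of $r_n\Xi_n^0$ on $[k,k+1]$ has expectation at most $C\Omega_k$. Hence

$$\mathbb E\|r_n\Xi_n^0\|_*\le C\sum_{k\in\mathbb Z}e^{-\gamma|k|}\Omega_k<\infty .\tag{S.10}$$

Combining (S.7), (S.8) and (S.10) gives $\|\chi\|_*=O_p(\delta_n)$, uniformly over $\mathcal P$. This proves (ii). □

### S3-2: Proof of Theorem 3.2

We first show that $r_n\Xi_n^0$ converges to $\Xi$. Let dots denote first-order variations, and put $\mathcal D_\lambda=\partial_x+\sigma\partial_y-\lambda$. Linearizing (S.2) gives

$$\dot\sigma=-\frac{\mathcal D_\lambda\dot p_1-\eta\,\mathcal D_\lambda\dot p_0}{p_0\eta_y},\qquad\dot\lambda=\frac{\partial_yp_0}{p_0}\,\dot\sigma+\frac{\mathcal D_\lambda\dot p_0}{p_0}.\tag{S.11}$$

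Let $\varphi$ be bounded, piecewise continuous and compactly supported. Consider the contribution of observation $i$ to $\int\varphi(x)\,\mathcal D_\lambda\hat p_j(x,g(x))\,dx$. Substitute $x=X_i+ha$ and put $e=(g(X_i)-Y_i)/h$. Integration by parts gives

$$\int\big\{K'(a)K(e+g'a)+\sigma K(a)K'(e+g'a)\big\}\,da=z\int K(a)K'(e+g'a)\,da .$$

The contribution is therefore

$$\frac{W_i^j}{nh^{2+q}}\prod_{l}K\Big(\frac{u_l-U_{il}}h\Big)\Big\{\varphi(X_i)\,z(X_i,g(X_i))\int K(a)K'\big(e+g'(X_i)a\big)\,da+o(1)\Big\}.$$

As a function of $(X_i,e)$, the $o(1)$ term is bounded, has bounded support, and tends to zero almost everywhere.

In (S.11), these contributions occur with the weights $W_i-\eta$ and $1$. Given $(X_i,Y_i,U_i)$, these weights have limiting second moments $V$ and $1$, and limiting cross moment zero. By (S.2), the means of the contributions are negligible. Dominated convergence now shows that the covariances of $r_n\Xi_n^0$ tend to those of (3.2).

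The fourth moment bound on $G_i$ gives Lyapunov's condition, since $nh^{2+q}\to\infty$. Inequality (S.9) gives tightness on compact intervals. The tails of the series in (S.10) are uniformly small, and the same bound holds for $\Xi$. Hence $r_n\Xi_n^0\xrightarrow d\Xi$ in the space of continuous functions that vanish at zero and are $o(e^{\gamma|x|})$, with the norm $\|\cdot\|_*$.

Since $h/h_*\to0$, we have $r_nh^{m-1}\to0$. By (S.8), $r_n\Xi_n$ has the same limit. Lipschitz functions with compactly supported derivative are dense in this space. So Lemma S1(b) extends $\mathcal S$ to a continuous linear map on it. By (S.7),

$$r_n\chi\xrightarrow d\mathbb G=\mathcal S\Xi\qquad\text{on }[-x_0,x_0].$$

The process $\mathbb G$ is centered Gaussian, and it satisfies the integrated equation by passage to the limit. The argument applies to every smaller $\gamma$, so $\mathbb G$ grows more slowly than every exponential. Lemma S1(a), with $T\to\infty$, shows that no other solution has this property. □

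### S3-3: Proof of Theorem 3.3

We use Le Cam's two-point bound. If two laws of the sample are within total variation distance $1/2$, then under one of them any estimator misses by at least half the distance between the targets, with probability at least $1/4$.

Let $\phi$ be the standard normal density. The base structure is as follows.

- $U$ is uniform on $u+[-1,1]^q$.
- $S$ is independent of $U$, with $f_S(t)\propto\exp\{-(1+t^2)^{\tau/2}\}$.
- $W$ is binary, with $P(W=1\mid S,U)=\int_{-\infty}^Sf_S$.
- $Y$ is standard normal and independent of $(S,W,U)$, and $X=S+Y$.

Here $g=0$, $\sigma=1$ and $|N|=p_0^2f_S(x-y)$. The structure belongs to $\mathcal P$ for large $L$. In (i) and (ii) we change only the law of $Y$ given $(S,U)$, so these formulas for $\sigma$ and $N$ remain valid.

*(i)* Let $\vartheta$ be smooth, odd and supported on $[-1,1]$, with $\vartheta(y)=y$ near zero. Let $\varphi$ be a smooth bump supported in the unit cube, with $\varphi(0)=1$. Take $h=h_*$. Given $U$, let $Y$ have the density

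$$\phi(y)+\varepsilon h^m\,\vartheta(y/h)\,\varphi((U-u)/h).\tag{S.12}$$

For large $n$, the logarithm of this density has second derivative in $[-2,-1/2]$. Its derivatives up to order $m$ in $(y,U)$ are bounded. At $U=u$, its mode $\theta$ solves $\theta\phi(\theta)=\varepsilon h^{m-1}$, so $\theta\asymp\varepsilon h^{m-1}$.

This structure belongs to $\mathcal P$, with $g\equiv\theta$ and $\pi(t,e)=t+e+\theta$. The Kullback–Leibler divergence of its sample from the base sample is at most $C\varepsilon^2nh^{2m+1+q}=C\varepsilon^2$. Take $\varepsilon$ small and apply Pinsker's inequality.

*(ii)* Let $\Delta$ be any smooth function whose derivatives of orders $0,\dots,m+2$ are bounded by $C\varepsilon$, with $\varepsilon$ small. Define $\mu$ by

$$\mu\big(x-\Delta(x)\big)=\Delta(x)-\frac{\Delta''(x)}{1-\Delta'(x)},$$

and let $Y$ given $S=t$ be normal with mean $\mu(t)$ and variance one.

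We claim that this structure belongs to $\mathcal P$ with $g=\Delta$. Its first stage is $\pi(t,e)=(\mathrm{id}-\Delta)^{-1}(t+e)$. At $e=y-\Delta(t+y)$,

$$f(e\mid t)=\frac{\phi(y-\mu(t))}{1-\Delta'(t+y)},\qquad\psi(e\mid t)=\frac{\mu(t)-y+\frac{\Delta''}{1-\Delta'}(t+y)}{1-\Delta'(t+y)} .$$

By the choice of $\mu$, the numerator of $\psi$ vanishes where $e=0$. Its derivative in $y$ is $-1+O(\varepsilon)$, and $de/dy=1+O(\varepsilon)$. Hence $-\psi/e\in[1/2,2]$ for all $e\ne0$, which gives C3 and C5. The other conditions follow from the formula for $\pi$ and from

$$p_0(x,y)=2^{-q}f_S(x-y)\,\phi\big(y-\mu(x-y)\big).$$

Now put $T_1=1+(2\log n)^{1/\tau}$, and solve

$$\Delta''=\Delta(1-\Delta'),\qquad\Delta(0)=\varepsilon e^{-2(T_1+1)},\qquad\Delta'(0)=0 .$$

Gronwall's inequality gives $|\Delta|+|\Delta'|\le\varepsilon$ on $[-T_1-1,T_1+1]$. The higher derivatives are polynomials in $(\Delta,\Delta')$ without constant term, so they are $O(\varepsilon)$ there. Multiply $\Delta$ by a smooth cutoff with bounded derivatives, equal to one on $[-T_1,T_1]$ and zero outside the larger interval.

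For the resulting function, $\mu(t)=0$ whenever $|t|\le T_1-1$. The sample is thus within total variation distance $nP(|S|>T_1-1)\to0$ of the base sample. The targets differ by $\varepsilon e^{-2(T_1+1)}$, which proves (ii).

If $S$ is instead supported in $[-T_1+1,T_1-1]$, the two laws coincide. This proves Remark 3.

*(iii)* Let $X$ have density $f_S$ and be independent of $U$. Compare a standard normal $Y$ with (S.12), after multiplying the perturbation by $\varphi_1(X/b)$. Here $\varphi_1$ is a smooth bump with $\varphi_1(0)=1$, and

$$b=h^{(m-1)/r}\ge h,\qquad nh^{2m+1+q}\,b=1 .$$

The joint density satisfies C6. At $U=u$, the conditional mode solves

$$g(x)\,\phi(g(x))=\varepsilon h^{m-1}\varphi_1(x/b).$$

Hence its first $r$ derivatives are $O(\varepsilon)$, and $g(0)\asymp\varepsilon h^{m-1}$. The divergence between the samples is at most $C\varepsilon^2nh^{2m+1+q}b=C\varepsilon^2$. The two-point bound completes the proof. □
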